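# The Memory of Exact Closure Models for the Galerkin Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closure model replaces unresolved variables by a memory of the resolved ones. We determine the cost of doing this exactly for the periodic Navier–Stokes equations in two and three dimensions, truncated to a cube of Fourier modes with $N$ degrees of freedom. The results hold for every positive viscosity, every cutoff $M\ge2$, and almost every choice of mean velocity and steady large-scale force. For *every* polynomial sensor with $R$ independent components, $m$ equally spaced snapshots have rank $\min(mR,N)$ at almost every state, unless the sampling interval lies in a discrete set. If $mR<N$, no exact closure exists on any set of states of positive volume. If $mR\ge N$, an exact closure exists near almost every state, and one more snapshot at a generic time gives a single closure valid almost everywhere. No locally Lipschitz differential model with fewer than $N$ variables reproduces a nonconstant polynomial observable on a set of positive volume.

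## 1. Introduction

A reduced description of a fluid flow keeps a few variables, such as the large Fourier modes, and models the effect of the rest. The Mori–Zwanzig formalism shows that this effect depends on the history of the retained variables [4]. It does not say how much history must be stored.

Pan and Duraisamy [16] proposed learning an evolution law for the closure term from finitely many delays. They proved that finite memory suffices when the unresolved variables enter linearly with constant coefficients. For general systems they counted equations and unknowns. With $Q$ of $N$ variables resolved and $p$ delays, the data amount to $p+2$ resolved snapshots, and the surplus of equations is $(p+2)Q-N$. The count leaves two questions open. The equations might be dependent, so that more memory is needed. Or the closure might involve only part of the unresolved state, so that much less is needed.

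In this work both questions are answered for the Galerkin Navier–Stokes equations. We take a cubic cutoff, a generic mean velocity, and a generic steady force, which may be confined to the modes $|k|^2\le2$. The following statements then hold for all polynomial observables.

- Outside a discrete set of sampling intervals, each snapshot contributes its full rank until the total reaches $N$ (Theorem 6.1).
- The count of [16], applied to samples of the flow, is the exact threshold for a local closure. One extra snapshot gives a closure valid almost everywhere (Theorem 6.2).
- Auxiliary variables cannot compress the memory. A locally Lipschitz model that is exact on a set of positive volume has dimension at least $N$ (Theorem 6.3).

The classical embedding theorems [1, 19, 21] concern generic observables, so they do not apply to a prescribed filter. Navarrete and Viswanath [15] fix the observable, perturb the vector field, and treat periodic orbits. Determining modes [6] concern behavior as $t\to\infty$. Exact delay closures have recently been studied for linear systems [8, 11, 18], and minimal memory for nonlinear systems is left open in [11]. We know of no earlier determination of it for the Navier–Stokes nonlinearity.

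The closest work in method is that of Jaoui [9], which builds on Coutinho–Pereira [5] and Pereira [17]. Jaoui proves a minimality property, excluding lower-dimensional algebraic factors, for vector fields with a nonresonant equilibrium lying on no proper invariant variety of positive dimension. He applies it when all coefficients of the vector field are generic. Our Theorem 5.3 is a close relative of those results, and permuting eigendirections by varying parameters is an idea from that literature. The use of variational equations follows Ziglin and Morales-Ruiz–Ramis [14]. The new steps are to verify the hypotheses with the Navier–Stokes nonlinearity held fixed, using a number of parameters independent of the cutoff, and to deduce the exact rank of delay maps.

Section 2 states the problem and Section 3 introduces a family of complex equilibria. Section 4 computes the monodromy of their spectrum. Section 5 derives transcendence and rank results, which are applied to closure in Section 6. Section 7 concludes.

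## 2. Description of the closure problem

Let $d\in\{2,3\}$, $M\ge2$, and $\mathcal K=\{k\in\mathbb Z^d:0<|k|_\infty\le M\}$. The velocity has constant mean $U\in\mathbb R^d$ and Fourier coefficients $x_k=\overline{x_{-k}}$, with $k\cdot x_k=0$ for $k\in\mathcal K$. The full order model $\dot x=F(x)$ is

$$
\dot x_k=\sigma_kx_k-\mathrm iP_k\sum_{\substack{q+l=k\\q,l\in\mathcal K}}(x_q\cdot l)\,x_l+f_k,
\qquad \sigma_k=-\nu|k|^2-\mathrm iU\cdot k. \tag{2.1}
$$

Here $\nu>0$, $P_k$ is the projection onto $k^\perp$, and the dot product is bilinear. The state space has real dimension $N=(d-1)((2M+1)^d-1)$. By the energy inequality, the flow $\phi_t(x)$ exists for all $t\ge0$. It is real analytic in $(x,t)$.

The force is real, steady and divergence free. It is supported on a fixed symmetric set $\mathcal K_f$ with
$$\{k:0<|k|^2\le2\}\subseteq\mathcal K_f\subseteq\mathcal K.$$

**Definition 2.1 (Generic parameters).** Fix a rational basis of each $k^\perp$. The pair $(U,f)$ is *generic* if the independent real coordinates of $(U/\nu,f/\nu^2)$ are algebraically independent over $\mathbb Q$.

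Almost every pair is generic, and the condition does not involve $M$. Rescaling velocity and time, we assume $\nu=1$.

**Definition 2.2 (Sensor).** A *sensor* is a polynomial map $h$ from the state space to a Euclidean space. Its *rank* $\operatorname{rk}h$ is the maximal rank of $Dh$. This equals the largest number of algebraically independent components of $h$.

Examples include a linear filter $\hat x$, the kinetic energy, the subgrid stress, and the pair $(\hat x,\delta)$ of [16], where $\delta$ is the closure term.

**Definition 2.3 (Exact closure).** Let $y(t)=h(\phi_tx)$ and $\tau>0$. An *exact $m$-snapshot closure* on a set $\mathcal X$ of states is a function $G$ such that
$$
y(m\tau)=G\big(y(0),y(\tau),\dots,y((m-1)\tau)\big)\qquad(x\in\mathcal X). \tag{2.2}
$$
In the *differential form*, the left side is replaced by $\dot y((m-1)\tau)$. No regularity of $G$ is required.

The differential form with $h=(\hat x,\delta)$ is the continuous-time version of the model in [16].

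## 3. Framework of complex equilibria

### 3.1. The family of equilibria

We now allow $U$, $f$ and $x$ to be complex, with $x_k$ and $x_{-k}$ independent. Fix $U_0\in\mathbb R^d$ with algebraically independent entries. The numbers $\sigma_k(U_0)$ are distinct and have negative real parts.

Consider the triples $\theta=(U,f,a)$ for which $F(a)=0$ and $L=DF(a)$ is invertible. Let $\mathcal E$ be the connected component containing $\theta_0=(U_0,0,0)$. It is a smooth irreducible variety defined over $\overline{\mathbb Q}$, with local coordinates $(U,f)$. Write $\chi$ for the characteristic polynomial of $L$.

On a small ball $\mathcal N\subset\mathcal E$ about $\theta_0$, all eigenvalues have negative real parts, and exactly $d-1$ of them are near each $\sigma_k(U_0)$. We say that these roots *lie over* $k$. For $d=3$, their squared difference $\Delta_k$ is holomorphic on $\mathcal N$.

### 3.2. Shear equilibria

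Let $q\in\mathcal K_f$. A state $a$ supported on $\pm q$ is an equilibrium for the force $f_{\pm q}=-\sigma_{\pm q}a_{\pm q}$. Those with $L$ invertible form the complement of a hypersurface in the space of $(U,a_q,a_{-q})$. They therefore form a connected subset $\mathcal E_q$ of $\mathcal E$ containing $\theta_0$.

We use the classical tridiagonal structure of this problem [13] and its Orr–Sommerfeld and Squire decomposition. The *type* $T$ is $O$ when $d=2$, and $O$ or $S$ when $d=3$. Put
$$
\rho^S(k,l)=1,\qquad
\rho^O(k,l)=\Big(1-\frac{|q|^2}{|k|^2}\Big)\Big(1-\frac{|q|^2}{|l|^2}\Big).
$$

**Lemma 3.1.** *On $\mathcal E_q$ one has $\chi=\prod_T\chi^T$, where $\chi^T$ is the characteristic polynomial of a matrix indexed by $\mathcal K$ with diagonal $\sigma_k$. Its other nonzero entries are linear in $a$ and join modes $l$ and $k=l+q$. The two entries joining these modes have product*
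$$-(a_q\cdot l)(a_{-q}\cdot l)\,\rho^T(k,l).$$

*Proof.* The block of $L$ from $l$ to $k=l+q$ is
$$
v\mapsto-\mathrm iP_k\big[(a_q\cdot l)v+(v\cdot q)a_q\big]. \tag{3.1}
$$
It vanishes if $l\parallel q$. Otherwise, use $v\cdot k=v\cdot q$ and $a_q\cdot k=a_q\cdot l$. The block multiplies the coordinate $v\cdot q$ by
$$
-\mathrm i(a_q\cdot l)\Big(1-\frac{2q\cdot k}{|k|^2}\Big)
=-\mathrm i(a_q\cdot l)\frac{|l|^2-|q|^2}{|k|^2}. \tag{3.2}
$$
For $d=3$, the kernel of this coordinate is spanned by the normal to the plane of $l$ and $q$. The block multiplies that normal by $-\mathrm i(a_q\cdot l)$. Thus $L$ is block triangular. The reverse entries follow on replacing $q$ by $-q$ and exchanging $k$ and $l$. ∎

Let $\lambda_k^T$ be the germ at $\theta_0$ of the root of $\chi^T$ near $\sigma_k$. Suppose that $d=3$, $q=e_j$ and $k\notin\mathbb Ze_j$. Second order perturbation theory at $U=U_0$ gives
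$$
\lambda_k^O-\lambda_k^S=\beta_j(k)(a_q\cdot k)(a_{-q}\cdot k)+O(|a|^3),
\qquad
\beta_j(k)=\sum_{l=k\pm e_j\in\mathcal K}\frac{1-\rho^O(k,l)}{\sigma_k-\sigma_l}. \tag{3.3}
$$
The sum is nonempty and its numerators are positive. Its denominators $1\pm(2k_j+\mathrm iU_j)$ have different zeros. It is therefore a nonzero rational function of $U_j$ over $\mathbb Q(\mathrm i)$, so $\beta_j(k)\ne0$ at $U_0$.

Every $k$ lies off some coordinate axis, so no $\Delta_k$ vanishes identically. In both dimensions, $\chi$ has simple roots outside a proper subvariety of $\mathcal E$.

### 3.3. Monodromy and conjugation

Call $\theta\in\mathcal E$ *generic* if the complex coordinates of $(U,f)$ are algebraically independent. Such points are dense. The projection of $\mathcal E$ to $(U,f)$ is dominant and defined over $\overline{\mathbb Q}$, so every pair in Definition 2.1 lies under a generic point.

Fix a generic $\theta_*\in\mathcal N$. Let $\mathcal M$ be the group of permutations of its $N$ eigenvalues obtained by continuation along loops in $\mathcal E$ with simple spectrum. This is the Galois group of $\chi$ over $\mathbb C(\mathcal E)$, and also over $\overline{\mathbb Q}(\mathcal E)$.

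Evaluation at a generic point embeds $\overline{\mathbb Q}(\mathcal E)$ in $\mathbb C$. Isomorphisms between countable subfields extend to automorphisms of $\mathbb C$. This gives two facts.

**(A)** Every generic point is the image of $\theta_*$ under a field automorphism of $\mathbb C$ fixing $\overline{\mathbb Q}$.

**(B)** Every element of $\mathcal M$ is induced by such an automorphism that also fixes $\theta_*$.

These automorphisms will be applied only to algebraic identities and to the coefficients of formal series.

## 4. Results – Linearized system

A complex mean velocity can make two numbers $\sigma_k$ collide, as quasimomentum does in the study of Bloch varieties [10]. A small shear then exchanges the corresponding eigenvalues.

**Lemma 4.1.** *Let $q\in\mathcal K_f$, $l,l+q\in\mathcal K$ and $b\perp q$. Put $w^T(l)=(b\cdot l)^2\rho^T(l+q,l)$, and suppose $w^T(l)\ne0$. There is a loop in $\mathcal E_q$ that exchanges $\lambda^{T'}_{l'}$ and $\lambda^{T'}_{l'+q}$ for precisely those pairs in $\mathcal K$ satisfying*
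$$
l'\cdot q=l\cdot q,\qquad w^{T'}(l')=w^T(l). \tag{4.1}
$$
*It fixes all other germs.*

*Proof.* Choose a general point $U_1$ of the hyperplane $\sigma_l=\sigma_{l+q}$. An equality $\sigma_{k'}=\sigma_{l'}$ can hold there only if $k'-l'=cq$ for some $c$. Since $\sigma$ is quadratic along lines, no three modes collide. A pair with difference $q$ collides exactly when $l'\cdot q=l\cdot q$.

Take $\eta$ with $-\mathrm i\eta\cdot q=1$, and set
$$U=U_1+\varepsilon\eta,\qquad a_q=\varepsilon b,\qquad a_{-q}=\varepsilon\zeta b.$$
For a colliding pair with difference $q$, the squared difference of the two roots of $\chi^{T'}$ is
$$\varepsilon^2\big(1-4\zeta w^{T'}(l')\big)+O(\varepsilon^3).$$
For a colliding pair with difference $cq$, $c\ne\pm1$, it is $c^2\varepsilon^2+O(\varepsilon^3)$. These estimates are uniform for bounded $\zeta$.

Let $\zeta$ follow a loop based at $0$ that winds once around $1/(4w^T(l))$, and that avoids and does not wind around the other values $1/(4w^{T'}(l'))$. For small $\varepsilon$, this exchanges exactly the stated pairs. Join its base point to $\theta_0$ within $a_{-q}=0$, avoiding collisions. The roots on that path are exactly the $\sigma_k$, so their labels are preserved. A small deformation makes the loop avoid $\det L=0$. ∎

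Each such loop gives an element of $\mathcal M$ as follows. First move the loop and its base point slightly within $\mathcal E_q$, so that two roots meet on it only if they coincide identically. Then push it slightly into the part of $\mathcal E$ with simple spectrum, and join it to $\theta_*$ inside $\mathcal N$. The resulting permutation follows Lemma 4.1, up to the ordering of roots that coincide identically on $\mathcal E_q$.

For each $q$, we use the same base point and connecting path for the finitely many loops needed. By (3.3), when $q=e_j$ this identifies the roots over each $k\notin\mathbb Ze_j$ with the types.

Call $k$ a *unit mode* if $|k|=1$. An *edge of direction $j$* is a pair $\{l,l+e_j\}$ of non-unit modes in $\mathcal K\setminus\mathbb Ze_j$. Its *mirror image* is obtained by negating the coordinates other than the $j$th.

**Lemma 4.2.** *Given an edge of direction $j$ and a root over one endpoint, some $g\in\mathcal M$ exchanges that root with a root over the other endpoint. It also exchanges one pair over the mirror edge, preserves the set of roots over each mode of $\mathbb Ze_j$, and fixes every other root.*

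*Proof.* Apply Lemma 4.1 with $q=e_j$, the type of the given root, and a general $b\perp e_j$. Let $l_\perp$ be the component of $l$ perpendicular to $e_j$. Condition (4.1) forces $l'_\perp$ to be a nonzero multiple of $l_\perp$, with
$$|l'_\perp|^2\rho^{T'}=|l_\perp|^2\rho^T.$$
Since $(1-|l_\perp|^{-2})^2\le\rho^T\le1$, we have
$$|l_\perp|^2-2<|l_\perp|^2\rho^T\le|l_\perp|^2,$$
and likewise for $l'$. The squared lengths of two nonzero parallel lattice vectors are equal or differ by at least $3$. Hence $l'_\perp=\pm l_\perp$. Finally $T'=T$, because $\rho^O<\rho^S$. ∎

In three dimensions, we must also connect the two polarizations.

**Lemma 4.3.** *Let $d=3$, $k=(1,1,1)$ and $k'=(1,1,0)$. Some element of $\mathcal M$ exchanges the two roots over one of these modes and fixes both roots over the other.*

*Proof.* Otherwise $\sqrt{\Delta_k\Delta_{k'}}$ is single valued where the spectrum is simple in $\mathcal N$. Being locally bounded, it extends holomorphically to $\mathcal N$. We exhibit a restriction of $\Delta_k\Delta_{k'}$ that is not a square.

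Fix $U=U_0$ and choose $f$ linear in $(\alpha_1,\alpha_2)$ so that, to first order, the only nonzero modes of $a$ are
$$a_{\pm e_1}=\alpha_1(0,1,1),\qquad a_{\pm e_2}=\alpha_2(1,0,1).$$
The diagonal blocks of $L$ do not depend on $a$. The roots over $k$ are therefore the eigenvalues of a $2\times2$ matrix
$$\sigma_kI+\sum_{l\ne k}\frac{L_{kl}L_{lk}}{\sigma_k-\sigma_l}+O(|\alpha|^3),$$
and similarly for $k'$.

The vector $a_{\pm e_j}$ lies in the plane of $k$ and $e_j$. By (3.1), its blocks preserve that plane and its unit normal $n_j$. The quadratic term for $k$ is thus a scalar matrix plus
$$A_1n_1n_1^\top+A_2n_2n_2^\top,\qquad A_j=-4\beta_j(k)\alpha_j^2.$$
Since $|n_1\cdot n_2|=1/2$, the lowest order term of $\Delta_k$ is $A_1^2-A_1A_2+A_2^2$. This has four distinct linear factors in $(\alpha_1,\alpha_2)$.

For $k'$, both normals are $e_3$, so the quadratic term is triangular. The lowest order term of $\Delta_{k'}$ is the nonzero square $(\beta_1(k')\alpha_1^2+\beta_2(k')\alpha_2^2)^2$. The product is not a square. ∎

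**Theorem 4.4.** *The group $\mathcal M$ contains the alternating group on the $N$ roots. At every generic point, the eigenvalues are linearly independent over $\mathbb Q$.*

*Proof.* Fix a root over $k=2e_1+2e_2$. Apply Lemma 4.2 to this root and the edges $\{k-e_1,k\}$ and $\{k-e_2,k\}$. The supports of the two permutations meet only in that root. Their commutator is a 3-cycle on roots over $k$, $k-e_1$ and $k-e_2$. None of these modes is on a coordinate axis.

Let $B$ be a maximal set containing these three roots such that $\operatorname{Alt}(B)\subseteq\mathcal M$. Alternating groups on overlapping sets of size at least three generate the alternating group on the union. So for every $g\in\mathcal M$, either $gB=B$ or $gB\cap B=\varnothing$.

Every permutation in Lemma 4.2 preserves $B$. Otherwise it would move the three roots above and their three images, whereas it moves only four roots off its axis. Hence the number of roots of $B$ over a mode is constant along edges.

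Edges connect all non-unit modes. Indeed, a zero coordinate can be changed to $\pm1$ along an edge, each open orthant is connected, and adjacent orthants are joined through modes such as $(0,2,\dots,2)$. Thus $B$ contains the same positive number of roots over each non-unit mode. If $d=3$, the element in Lemma 4.3 fixes a point of $B$ and so preserves $B$. That number is then two.

In both dimensions, $B$ contains every root over a non-unit mode. Therefore $|B|>N/2$, and all of $\mathcal M$ preserves $B$. For a unit mode $l=\pm e_i$, take $q=l+e_j$ with $j\ne i$. Then $q\in\mathcal K_f$ and $\rho^O(l+q,l)=-3/5\neq0$. By Lemma 4.1, each root over $l$ can be moved to a root over $l+q$. So $B$ contains all roots.

By (B), the space of rational linear relations among the eigenvalues at $\theta_*$ is invariant under the alternating group. A nonzero invariant subspace of $\mathbb Q^N$ contains either $(1,\dots,1)$ or all vectors of sum zero. The first is excluded by
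$$\operatorname{tr}L=-(d-1)\sum_{k\in\mathcal K}|k|^2\ne0,$$
and the second by simplicity of the spectrum. Fact (A) gives the result at every generic point. ∎

## 5. Theoretical results

At a generic point, put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Theorem 4.4 excludes resonances. Hence there is an invertible formal series $\Psi$, unique up to rescaling its variables, such that
$$\Psi(0)=a,\qquad D\Psi(z)\Lambda z=F(\Psi(z)).$$
At $\theta_*$ the eigenvalues lie in the left half-plane, so Poincaré's linearization theorem [2] makes $\Psi$ biholomorphic on a polydisc $\mathbb D$. We work at $\theta_*$ unless stated otherwise.

For $S\subseteq\{1,\dots,N\}$, let $\mathbb C^S$ be the corresponding coordinate subspace. The *spectral submanifold* [7] associated with $S$ is $W_S=\Psi(\mathbb D\cap\mathbb C^S)$. We call it *algebraic* if it lies in an algebraic variety of dimension $|S|$.

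We use a standard fact about Nash functions, that is, holomorphic functions algebraic over the rational functions. By their implicit function theorem, a germ of a complex submanifold lies in an algebraic variety of the same dimension if and only if it is cut out by Nash functions with independent differentials.

### 5.1. Transcendence of spectral submanifolds

**Lemma 5.1.** *At least one of the curves $W_{\{j\}}$ is not algebraic.*

*Proof.* Suppose all are algebraic. Then, for some integer $D$, their parametrizations $\gamma(s)=a+\sum_{n\ge1}c_ns^n$ have the following property.

**(P)** For any linear forms $\ell_1,\ell_2$, some nonzero polynomial of degree at most $D$ vanishes on $(\ell_1\gamma,\ell_2\gamma)$.

By (A), property (P) holds for every eigenvalue at every generic point. A polynomial relation of bounded degree survives coefficientwise limits of formal series: normalize its coefficients and take a convergent subsequence.

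Here $c_1$ is an eigenvector with eigenvalue $\lambda$. For $n\ge2$, the vector $(n\lambda-L)c_n$ is a quadratic expression in the earlier coefficients. So (P) extends to every point of $\mathcal E$ where $\lambda$ is simple and no $n\lambda$ with $n\ge2$ is an eigenvalue. For roots over $e_1$, the latter condition holds near $\theta_0$. Only finitely many $n$ matter, and $n\sigma_{e_1}(U_0)=\sigma_k(U_0)$ would force $k=ne_1$ and $n=n^2$.

If $d=3$, restrict to planar forces and states, with wavevectors and velocities perpendicular to $e_3$. The planar system has one root over $e_1$, and its normalized curve depends holomorphically on the parameters, coefficient by coefficient. By (3.3) with $q=e_2$, this root is simple in the full system on a dense set of planar parameters. A second limit gives (P) for all planar parameters near $\theta_0$. It remains to obtain a contradiction in the planar system.

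Fix $U=U_0$ and a small $b\ne0$. Start from the shear equilibrium whose only mode is $a_{-e_1}=\mathrm ibe_2$, and add the force $\varepsilon(1,-1)$ at the mode $(1,1)$. Let $\gamma^\varepsilon$ be the curve for the root over $e_1$, normalized by $(c_1)_{e_1}=\mathrm ie_2$. At $\varepsilon=0$, we have $\lambda=\sigma_{e_1}$, and the curve is the line
$$x_{-e_1}=\mathrm ibe_2,\qquad x_{e_1}=\mathrm ise_2.$$

Put $\xi_j(s)=\partial_\varepsilon\gamma^\varepsilon_{(j,1)}(s)\cdot e_1|_{\varepsilon=0}$. Differentiate $\lambda s\gamma'=F(\gamma)$ in $\varepsilon$. The derivative of $\lambda$ contributes only to the mode $e_1$, so (3.2) gives
$$
\lambda s\xi_j'=\sigma_{(j,1)}\xi_j+\frac{s(j-1)^2\xi_{j-1}+b(j+1)^2\xi_{j+1}}{j^2+1}+\mathbf 1_{j=1}
$$
for $1\le j\le M$, with $\xi_{M+1}=0$. The Taylor coefficients satisfy
$$
(n\lambda-\sigma_{(j,1)})\xi_{j,n}
=\frac{(j-1)^2\xi_{j-1,n-1}+b(j+1)^2\xi_{j+1,n}}{j^2+1}+\mathbf 1_{j=1,\,n=0}, \tag{5.1}
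$$
where $\xi_{j,-1}=0$. The factor on the left is $\mathrm iU_2$ plus a quantity independent of $U_2$, and it is nonzero at $U_0$.

Solving (5.1) expresses $\xi_{1,n}$ as a sum over nearest-neighbor walks of length $2n$ from $1$ to $1$ in $\{1,\dots,M\}$. Such walks exist because $M\ge2$. Each contributes $b^n$ times a positive rational number, divided by $2n+1$ of those factors. Thus $\xi_{1,n}=b^nr_n(U_0)$, where $r_n$ is rational over $\mathbb Q(\mathrm i)$ and
$$r_n(U)\sim C_n(\mathrm iU_2)^{-2n-1}\quad(U_2\to\infty),\qquad C_n>0.$$
Hence every $\xi_{1,n}$ is nonzero.

For large $n$, (5.1) also gives $\max_j|\xi_{j,n}|\le(C/n)\max_j|\xi_{j,n-1}|$. So $\xi_1$ is entire and not a polynomial, and is therefore transcendental.

On the other hand, apply (P) to $\gamma^\varepsilon$ with $\ell_1x=-\mathrm ix_{e_1}\cdot e_2$ and $\ell_2x=\varepsilon^{-1}x_{(1,1)}\cdot e_1$. Letting $\varepsilon\to0$ gives a nonzero polynomial relation between $s$ and $\xi_1(s)$. This is a contradiction. ∎

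**Theorem 5.2.** *No $W_S$ with $0<|S|<N$ is algebraic. Every curve $W_{\{j\}}$ is Zariski dense in $\mathbb C^N$.*

*Proof.* The submanifold $W_S$ is algebraic exactly when the component series of $\Psi|_{\mathbb C^S}$ have transcendence degree $|S|$. By (B), the family of such sets $S$ is invariant under $\mathcal M$.

The family is also closed under intersection. The tangent space of $W_{S\cap S'}$ is the intersection of those of $W_S$ and $W_{S'}$. So a subset of their Nash defining functions, with independent differentials, cuts out $W_{S\cap S'}$.

Since $\mathcal M$ is doubly transitive, intersections of translates of a proper nonempty $S$ give every singleton. Lemma 5.1 now proves the first assertion.

Let $V$ be the Zariski closure of $W_{\{j\}}$. It is irreducible and invariant under the flow. If a polynomial $P$ vanishes on $V$ and $\Psi(z)\in V$, then
$$0=P(\Psi(e^{t\Lambda}z))=\sum_\alpha p_\alpha z^\alpha e^{t\alpha\cdot\lambda}\qquad(t\ge0).$$
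The exponents are distinct, and only finitely many have real part above any given number. Every term must vanish. Otherwise the terms of largest real part would give a nonzero trigonometric sum tending to zero.

Thus $V$ contains $W_S$, where $S$ is the support of $z$. It follows that $V\cap\Psi(\mathbb D)$ is a union of spectral submanifolds. One of them has dimension $\dim V\ge1$ and is therefore algebraic. Hence $V=\mathbb C^N$. ∎

### 5.2. The variational equation

Any eigenvalue may be labeled $\lambda_1$. Write $\mathsf e_j$ for the standard basis of $\mathbb C^N$. On a half-plane where $e^{\lambda_1t}$ is small, define
$$x(t)=\Psi(e^{\lambda_1t}\mathsf e_1),\qquad Y(t)=D\Psi(e^{\lambda_1t}\mathsf e_1)e^{t\Lambda}.$$
Then $\dot Y=DF(x)Y$ and $Y\mathsf e_1=F(x)/\lambda_1$. By Theorem 5.2, the differential field $\mathbb F=\mathbb C(x(t))$ has transcendence degree $N$.

We use the following facts from Picard–Vessiot theory [22, Chapter 1]. They apply because all functions here are meromorphic, with constant field $\mathbb C$.

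- The differential automorphisms of $\mathbb F(Y)/\mathbb F$ act by $Y\mapsto Yg$ and form an algebraic group $\Gamma$.
- The transcendence degree of $\mathbb F(Y)/\mathbb F$ is $\dim\Gamma$.
- Elements fixed by the identity component $\Gamma^0$ are algebraic over $\mathbb F$.

**Theorem 5.3.** *The entries of the last $N-1$ columns of $Y$ are algebraically independent over $\mathbb F$.*

*Proof.* Every element of $\Gamma$ fixes $\mathsf e_1$. Translation of $t$ by $\tau_0=2\pi\mathrm i/\lambda_1$ fixes $\mathbb F$, so $e^{\tau_0\Lambda}\in\Gamma$. By Theorem 4.4, the powers of this matrix are Zariski dense in the torus
$$\mathbb T=\{\operatorname{diag}(1,\mu_2,\dots,\mu_N):\mu_j\ne0\}. \tag{5.2}$$
The matrix units $E_{ij}$ with $j\ge2$ and $i\ne j$ have distinct nontrivial weights under $\mathbb T$. So the Lie algebra $\mathfrak g$ of $\Gamma$ is spanned by matrix units, including every $E_{jj}$ with $j\ge2$.

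Fix $j\ge2$ and put $S=\{i:E_{ij}\in\mathfrak g\}$. It suffices to prove $|S|=N$, since then $\dim\Gamma=N(N-1)$. Suppose $|S|<N$.

*An invariant distribution.* We have $j\in S$, and $[E_{ki},E_{ij}]=E_{kj}$ for $k\ne j$. Hence $\Gamma^0$ preserves $\mathbb C^S$. The ratios of the Plücker coordinates of $Y\mathbb C^S$ are thus algebraic over $\mathbb F$.

Let $Z$ be the Zariski closure of the curve $(x(t),Y(t)\mathbb C^S)$ in $\mathbb C^N\times\operatorname{Gr}(|S|,N)$. It is irreducible, has dimension $N$, and is invariant under the lifted flow. Its projection to $\mathbb C^N$ is proper, and is a finite covering off a proper algebraic subset.

By Theorem 5.2, some circle $\{\Psi(s\mathsf e_1):|s|=r\}$ avoids that subset. The curve defining $Z$ is a single valued section over this circle. The section extends to a holomorphic invariant distribution $\mathcal D$ on a neighborhood, which in the coordinates $z$ is an annulus times a small polydisc.

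*Its form.* On this neighborhood, $\mathcal D$ has a basis
$$\partial_i+\sum_{k\notin S}c_{ki}(z)\partial_k\qquad(i\in S).$$
Invariance gives $c_{ki}(e^{t\Lambda}z)=e^{t(\lambda_k-\lambda_i)}c_{ki}(z)$ for small $t$. Expand in a Laurent series in $z_1$ and a Taylor series in the other variables. Rational independence forces $c_{ki}=C_{ki}z_k/z_i$, and holomorphy forces $C_{ki}=0$ unless $i=1$.

*Case $1\notin S$.* Here $\mathcal D=\operatorname{span}(\partial_i:i\in S)$. By analytic continuation, its graph over all of $\Psi(\mathbb D)$ lies in $Z$, so it is a Nash distribution. In a Nash frame, the components of $F$ modulo $\mathcal D$ are Nash functions. They differ from $(\lambda_kz_k)_{k\notin S}$ by an invertible matrix. They therefore cut out $W_S$ with independent differentials, contradicting Theorem 5.2.

*Case $1\in S$.* The algebraic condition $F\in\mathcal D$ holds on the curve and hence on $Z$. With $S'=S\setminus\{1\}\ne\varnothing$, it follows that
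$$\mathcal D=\operatorname{span}(\Lambda z,\ \partial_i:i\in S').$$
By continuation, the graph of this distribution over $\Psi(\mathbb D)\setminus W_{S'}$ lies in $Z$. Approach a point of $W_{S'}$ from all normal directions. The limits show that the fiber of $Z$ there contains a projective space of dimension $e=N-|S'|-1\ge1$.

The points with fiber dimension at least $e$ form an algebraic set. Its preimage is a proper subvariety of $Z$, so the set has dimension at most $N-1-e=|S'|$. It contains $W_{S'}$, again contradicting Theorem 5.2. ∎

### 5.3. Rank of the delay map

At the complex times $n\tau_0$, every point of $W_{\{1\}}$ is fixed by the flow. This makes the Jacobian of the delay map explicit.

**Proposition 5.4.** *Fix a generic point, a nonempty set $S$, and complex polynomial sensors $h_0,\dots,h_{m-1}$. The $z$-Jacobian of the formal map*
$$\big(h_j(\Psi(e^{j\tau\Lambda}z))\big)_{0\le j<m},\qquad z\in\mathbb C^S,$$
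*has a nonzero minor in $\mathbb C[[z,\tau]]$ of size $r=\min(|S|,\sum_j\operatorname{rk}h_j)$.*

*Proof.* The statement concerns all $S$ and all sensors, so by (A) it suffices to work at $\theta_*$. Relabel so that $1\in S$. After discarding components, assume that $h_j$ has $r_j$ algebraically independent components, with $\sum r_j=r$. Empty blocks are omitted.

By Theorem 5.2, the matrix $Dh_j(x(t))$ has rank $r_j$ over $\mathbb F$. Also $Dh_j(x)Y\mathsf e_1\ne0$, since a nonconstant polynomial cannot be constant on a Zariski dense curve. Theorem 5.3 now shows that *every* maximal minor of $Dh_j(x)Y$ is nonzero. We can therefore choose $s_0$ so that every maximal minor of each matrix
$$H_j=D(h_j\circ\Psi)(s_0\mathsf e_1)$$
is nonzero.

At $z=s_0\mathsf e_1$ and $\tau=n\tau_0$, the Jacobian consists of the columns indexed by $S$ of the blocks $H_j\mu^j$, where $\mu=e^{n\tau_0\Lambda}$. Select any set $I\subseteq S$ of $r$ columns. Laplace expansion gives the minor
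$$
\sum_{\substack{I=I_0\sqcup\dots\sqcup I_{m-1}\\|I_j|=r_j}}\pm\prod_j\Big(\det H_j[I_j]\prod_{i\in I_j}\mu_i^{\,j}\Big).
$$
Different partitions give different monomials. This remains true with $\mu_1=1$, because the block sizes determine the place of the index $1$ from the places of the others. The sum is thus a nonzero polynomial on the torus (5.2), and by density it is nonzero for some integer $n$.

The minor is holomorphic on the set of $(z,\tau)\in\mathbb C^S\times\mathbb C$ for which $e^{j\tau\Lambda}z\in\mathbb D$ for all $j<m$. This set is connected, since it is star shaped in $z$ and contains $\{0\}\times\mathbb C$. So the Taylor series of the minor at $(0,0)$ is nonzero. ∎

## 6. Results – Non-linear system

We return to the real system (2.1). *Throughout this section, $(U,f)$ is generic in the sense of Definition 2.1.* An *exceptional set* is a subset of $(0,\infty)$ with finitely many points in each bounded interval. It may depend on the system, the sensors and $m$.

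### 6.1. Independence of snapshots

**Theorem 6.1.** *Let $h_0,\dots,h_{m-1}$ be any sensors. For $\tau$ outside an exceptional set, the map*
$$\Phi_\tau(x)=\big(h_0(x),h_1(\phi_\tau x),\dots,h_{m-1}(\phi_{(m-1)\tau}x)\big)$$
*has rank $\min(N,\sum_j\operatorname{rk}h_j)$ on an open set of full measure.*

*Proof.* The rank cannot exceed this number. The Taylor series of $\phi_\tau(x)$ in $\tau$ has coefficients polynomial in $x$. Choose a generic point of $\mathcal E$ over $(U,f)$; its equilibrium need not be real. We have the formal identity $\phi_\tau\circ\Psi=\Psi\circ e^{\tau\Lambda}$.

Proposition 5.4 with $|S|=N$ shows that some minor of $D\Phi_\tau$ of the required size has a nonzero Taylor coefficient in $\tau$. Choose a real $x$ where that coefficient is nonzero. At this $x$, the minor is a nonzero analytic function of $\tau\in[0,\infty)$, so its positive zeros form an exceptional set. For any other $\tau>0$, the minor is a nonzero analytic function of $x$, and its zero set is null. ∎

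Some condition on the parameters is necessary. If $f=0$ and each $h_j$ is the energy, then $\Phi_\tau$ is invariant under spatial translations and has rank at most $N-d$.

### 6.2. The length of the memory

**Theorem 6.2.** *Let $h$ be a sensor of rank $R\ge1$, and let $m\ge1$. For $\tau$ outside an exceptional set, the following hold.*

*(a) If $mR<N$, there is no exact $m$-snapshot closure, in either form, on any set of positive measure.*

*(b) If $mR\ge N$, almost every state has a neighborhood on which exact analytic $m$-snapshot closures of both forms exist.*

*(c) If $mR\ge N$, then for almost every $\tau'\in(0,\tau)$ there is a set of full measure on which, for every $t\ge0$, both $y(t)$ and $\dot y(t)$ are Borel functions of*
$$y(0),y(\tau),\dots,y((m-1)\tau),\ y(\tau').$$

*Proof.* Let $\Phi$ be the $m$-snapshot map of $h$. It has rank $\min(mR,N)$ on an open set $\mathcal R$ of full measure.

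(a) Let $\Theta(x)$ be the quantity to be predicted. We claim that $(\Phi,\Theta)$ has rank greater than $mR$ almost everywhere. For $\Theta=y(m\tau)$, this is Theorem 6.1.

For the differential form, it suffices by the same theorem to show that the sensor $(h,Dh\,F)$ has rank greater than $R$. If it did not, the rational functions algebraic over $\mathbb R(h)$ would form a field stable under differentiation along $F$. All time derivatives of $y$ at $0$ would have differentials in the span of the rows of $Dh$. By analyticity, every delay map of $h$ would then have rank at most $R<N$, contrary to Theorem 6.1.

Near almost every point, we can therefore choose coordinates in which $\Phi$ does not depend on the last coordinate, while one component of $\Theta$ equals it. A set on which $\Theta=G\circ\Phi$ meets each line in that coordinate direction at most once. By Fubini's theorem, it cannot have positive measure.

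(b) On $\mathcal R$ the map $\Phi$ is an immersion. It has local analytic left inverses, which recover the state.

(c) We use a generic sampling argument of the kind found in [1, 20]. Call $(x,\tau')\in\mathcal R\times(0,\tau)$ *bad* if some $x'\in\mathcal R$ has the same value of $\Phi$ and the same output at $\tau'$, but a different output function. The bad set is the projection of a locally closed set, so it is $\sigma$-compact.

For fixed $x$, the fiber of $\Phi$ in $\mathcal R$ is countable. Two different analytic outputs agree at only countably many times. So only countably many $\tau'$ are bad for $x$. By Fubini's theorem, for almost every $\tau'$ the bad states form a null set.

Choose a $\sigma$-compact set of full measure among the remaining states of $\mathcal R$. On it, the samples determine the output function. The resulting maps to $y(t)$ and $\dot y(t)$ have $\sigma$-compact graphs and are therefore Borel. ∎

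For a linear filter with $Q$ resolved variables and $m=p+2$, the threshold is $(p+2)Q\ge N$, which is the count in [16]. For the sharp spectral filter $|k|_\infty\le K$, the least number of snapshots for a local closure is
$$\left\lceil\frac{(2M+1)^d-1}{(2K+1)^d-1}\right\rceil.$$

### 6.3. Models with auxiliary variables

Memory can also be stored in additional differential equations, as in stress transport models and continuous-time recurrent networks. The next result allows these variables to be initialized by an arbitrary function of the full state.

**Theorem 6.3.** *Let $h$ be a nonconstant real polynomial and $t_1>0$. Let $g:\mathbb R^n\to\mathbb R^n$ and $c:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Suppose that for every $x$ in a set $\mathcal X$ of positive measure, some solution of $\dot v=g(v)$ satisfies*
$$c(v(t))=h(\phi_tx)\qquad(0\le t\le t_1).$$
*Then $n\ge N$.*

*Proof.* Choose $\tau<t_1/N$ outside the exceptional set for $N$ snapshots of $h$. Then $\Phi_\tau:\mathbb R^N\to\mathbb R^N$ is a local diffeomorphism almost everywhere, so $\Phi_\tau(\mathcal X)$ is not null. It lies in the image of the map $v(0)\mapsto(c(v(j\tau)))_{0\le j<N}$, which is locally Lipschitz on an open subset of $\mathbb R^n$. Such an image is null if $n<N$. ∎

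### 6.4. Closure on the attractor

The global attractor has zero volume, so Theorem 6.2(a) does not apply to it. Proposition 5.4 still gives a lower bound there.

**Corollary 6.4.** *Suppose a real equilibrium $a$, with $(U,f,a)\in\mathcal E$, has $n$ eigenvalues of positive real part. Let $h$ have rank $R\ge1$, with $mR<n$. For $\tau$ outside an exceptional set, no function $G$ satisfies (2.2) on the global attractor. If $\mathcal K_f=\mathcal K$, every equilibrium belongs to $\mathcal E$.*

*Proof.* The spectrum is invariant under complex conjugation, so Theorem 4.4 excludes imaginary eigenvalues. The local unstable manifold is real analytic and lies in the attractor. By nonresonance, its complexified Taylor series is the formal spectral submanifold of the unstable eigenvalues.

Apply Proposition 5.4 to this submanifold, and argue as in Theorem 6.1. The maps of $m$ and $m+1$ snapshots have ranks $mR$ and $\min((m+1)R,n)>mR$ almost everywhere on it. The proof of Theorem 6.2(a) then excludes $G$.

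If all modes are forced, the variety of all equilibria is parametrized by $(U,a)$ and is irreducible. Its degenerate points project into a proper subvariety defined over $\overline{\mathbb Q}$, which contains no generic $(U,f)$. ∎

## 7. Conclusion

For the cubically truncated Navier–Stokes equations with generic mean velocity and generic large-scale forcing, an exact closure has finite memory, but that memory cannot be smaller than the system it replaces. For every nonconstant polynomial choice of resolved variables, and all but a discrete set of sampling intervals, a local closure on an open set of states exists exactly when the snapshots supply $N$ independent numbers. Any saving must come from approximation, from restriction to a set of zero volume, or from non-polynomial observables.

Two questions remain. The proof uses the mean velocity to separate the Stokes eigenvalues, so it does not cover $U=0$. We also do not know whether the extra snapshot in Theorem 6.2(c) can be placed on the same uniform time grid as the others.
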